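\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\ee}{\mathbb E}
\newcommand{\err}{\varepsilon}
\newcommand{\cost}{\mathsf e}
\newcommand{\Frec}{F_{\mathrm P}}
\newcommand{\Fbar}{\overline F}

\title{\textbf{A short proof of the binary-testing bound\\
for entanglement generation and distillation\\
via two independent codes}}
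\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much matrix analysis does it take to show that a Petz decoder recovers entanglement? Can and Wilde bounded the infidelity of one-way entanglement distillation and of entanglement generation by a binary hypothesis testing cost. Their theorem covers finite-dimensional systems and every target dimension up to the dimension of Alice's share of the state. We give a shorter proof, with the same protocols and the same bound, including its quadratic correction. The proof draws two independent random codes and writes the state as a matrix whose rows belong to one code and whose columns belong to the other. The arithmetic--geometric mean inequality, applied to each entry, gives an estimate that can be averaged directly. The argument is self-contained. It does not use the operator Jensen inequality, Cheng's trace inequality, pinching, or a limiting argument for singular states.
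\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

\subsection{Background and motivation}
Why does a randomly chosen subspace protect entanglement from noise? That coherent information is an achievable rate has been known since the work of Devetak~\cite{Devetak} on channels and of Devetak and Winter~\cite{DevetakWinter} on shared states. The decoupling proof explains the success of random subspaces by showing that the environment learns little~\cite{HHWY}. A more direct explanation would name Bob's decoder and estimate its fidelity.

The natural candidate is the Petz recovery channel~\cite{Petz,BarnumKnill}. Beigi, Datta, and Leditzky analyzed it on random subspaces and obtained one-shot and second-order bounds~\cite{BDL}. Can and Wilde recently bounded its error by the cost of a single binary test~\cite[Theorem~3.1]{CanWilde}, in parallel with Cheng's bound for classical communication~\cite{Cheng2023}. Cheng independently obtained a binary-testing bound for entanglement generation~\cite[Theorem~3.3]{Cheng2026}.

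All of these Petz analyses face the same obstacle: the fidelity contains the inverse square root of an operator that depends on the code. The two recent proofs remove it in two stages. They first merge the inverse square roots belonging to different subspaces into one, by the operator Jensen inequality for $x^{-1/2}$. They then eliminate the remaining one by Cheng's trace inequality~\cite[Appendix~A]{Cheng2023}. In this paper we show that the inverse square roots need not be merged, because a scalar inequality eliminates two different ones at once.

\subsection{Summary of results}
Let $\rho=\rho_{AB}$ be a finite-dimensional state with $d\coloneqq\dim A\ge2$, and let $m\in\{2,\ldots,d\}$. Define
\begin{align}
 B_{d,m}&\coloneqq\frac{dm-1}{d^2-1}\,(dI_A\otimes\rho_B-\rho_{AB}),\label{eq:alternative}\\
 e_{d,m}&\coloneqq\cost(\rho,B_{d,m})
 \coloneqq\min_{0\le T\le I}\bigl\{\Tr[(I-T)\rho]+\Tr[TB_{d,m}]\bigr\}.\label{eq:cost}
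\end{align}
The theorem of Can and Wilde says that a maximally entangled state of local dimension $m$ can be distilled from $\rho$ with infidelity
\begin{equation}\label{eq:intro-bound}
 \err\le e_{d,m}\left(1-\frac{e_{d,m}}{dm}\right).
\end{equation}
Alice sends one of at most $d$ messages, and Bob applies a Petz decoder. The same bound holds for unassisted entanglement generation when $\rho$ arises by sending one share of a pure state through a channel. We restate this result as Theorem~\ref{thm:main} and prove all of it.

The new step is to compare two codes. Let $Q$ and $Q'$ be rank-$m$ projectors on $A$, and let $X$ be a Hermitian operator on $AB$. Lemma~\ref{lem:two-code} bounds $\re\Tr[XQ\rho Q']$ by the weighted Petz fidelities of the two codes, plus two terms that contain no inverse. When $Q$ and $Q'$ are independent and uniformly distributed, every term involving both codes can be averaged one code at a time. For the mean fidelity $\Fbar$ of the random protocol, the outcome is
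\begin{equation}\label{eq:intro-quadratic}
 1-\Fbar\le\Tr[(I-X)^2\rho]+\Tr[X^2B_{d,m}].
\end{equation}
If $X$ is an optimal projector in \eqref{eq:cost}, the right side equals $e_{d,m}$. Moving the eigenvalues of that projector slightly toward $1/2$ gives \eqref{eq:intro-bound}.

The shortest earlier route that we know is Cheng's~\cite[Section~3.2, with $\alpha=1$]{Cheng2026}. His testing bound is stated for entanglement generation and without the factor in parentheses in \eqref{eq:intro-bound}. It yields the full theorem once it is combined with the refined trace inequality of~\cite{Cheng2023} and the instrument of~\cite{CanWilde}. Table~\ref{tab:comparison} therefore compares our argument with both proofs.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
Ingredient & Can--Wilde~\cite{CanWilde} & Cheng~\cite{Cheng2026} & Here\\
\midrule
Operator Jensen inequality for $x^{-1/2}$ & yes & yes & no\\
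Monotonicity of $Z\mapsto\Tr Z^2$ on $Z\ge0$ & yes & yes & no\\
Limiting argument for singular operators & yes & yes & no\\
Cheng's trace inequality & yes & yes & no\\
Positivity of the alternative hypothesis & yes & yes & no\\
Pinching and a dilation of the instrument & yes & no & no\\
\midrule
Convexity of the squared Hilbert--Schmidt norm & no & yes & yes\\
Entrywise arithmetic--geometric mean inequality & no & no & yes\\
Petz fidelity formula and a second Haar moment & yes & yes & yes\\
\bottomrule
\end{tabular}
\caption{Ingredients of the three proofs. The scalar inequality \eqref{eq:scalar} takes the place of the first five rows.}
\label{tab:comparison}
\end{table}

Several parts of the argument are borrowed. The encoding instrument and the final selection of a protocol are those of Can and Wilde. The fidelity formula is known~\cite{BCW}. Its use as a squared Hilbert--Schmidt norm appears in~\cite[Eqs.~(39)--(43)]{Cheng2026}, and the last line of our proof of Lemma~\ref{lem:two-code} becomes Cheng's convexity step after averaging. When the two weight operators in that lemma coincide, it reduces to a known comparison between the sandwiched and measured R\'enyi quantities of order two (see~\cite{BFT}). That case is also close to Wilde's Cauchy--Schwarz proof of Cheng's trace inequality~\cite[Lemma~2.1]{WildeTilted}. The right side of \eqref{eq:intro-quadratic}, minimized over $0\le X\le I$, is the fully quadratic error that Regula and Cheng use for randomness extraction~\cite{RegulaCheng}. Quadratic corrections like the one in \eqref{eq:intro-bound} appear in the work of Renes~\cite{Renes}. Our contribution is to take the two weights from two independent codes, and to observe that this gives the coding theorem directly.

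\subsection{Paper organization}
Section~\ref{sec:tools} fixes the tasks and the decoder. Section~\ref{sec:theorem} states and proves the theorem. Section~\ref{sec:scope}, which the proof does not need, checks the constants on an erasure channel and relates \eqref{eq:intro-quadratic} to earlier estimates. Section~\ref{sec:conclusion} concludes.

\section{Operational setting and tools}\label{sec:tools}
This section contains only standard material. We include the short verifications so that no result of~\cite{CanWilde} or~\cite{Cheng2026} has to be assumed.

\subsection{Notation}
All spaces are finite dimensional, and identity factors are often omitted. For $S\ge0$, the projector onto its support is $\Pi_S$, and $S^{-1/2}$ is taken on the support and is zero on the kernel. If $N$ is a projector and $\rho\ge0$, then
\begin{equation}\label{eq:support}
 \Tr[N\rho]=0\quad\Longrightarrow\quad N\rho=\rho N=0,
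\end{equation}
because $\Tr[N\rho]$ is the squared Hilbert--Schmidt norm of $N\rho^{1/2}$. The target $\Phi^m$ is the projector onto $m^{-1/2}\sum_{i=0}^{m-1}\ket i_L\ket i_{\widehat L}$, where Alice holds $L$ and Bob holds $\widehat L$.

\subsection{Coding tasks}
\emph{Entanglement generation.} Given a channel $\cN\colon A'\to B$, a code is a pure state $\zeta_{LA'}$ together with a channel $\cD\colon B\to\widehat L$. Its infidelity is
\begin{equation}
 \err_{\mathrm{eg}}\coloneqq1-\Tr[\Phi^m(\id_L\otimes\cD\circ\cN)(\zeta_{LA'})].
\end{equation}

\emph{One-way entanglement distillation.} Given $\rho_{AB}$, Alice applies an instrument from $A$ to $L$. Outcome $j$ has probability $p_j$ and leaves the normalized state $\tau^j_{LB}$. She announces $j$, and Bob applies a channel $\cD_j\colon B\to\widehat L$. The infidelity is
\begin{equation}
 \err_{\to}\coloneqq1-\sum_{j:p_j>0}p_j\Tr[\Phi^m(\id_L\otimes\cD_j)(\tau^j_{LB})].
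\end{equation}

\subsection{Binary testing}\label{subsec:testing}
We need two facts about \eqref{eq:alternative}--\eqref{eq:cost}. First, $\Tr[\rho+B_{d,m}]=dm$. Second, the objective in \eqref{eq:cost} equals $1-\Tr[T(\rho-B_{d,m})]$, so the projector onto the positive eigenspaces of $\rho-B_{d,m}$ attains the minimum.

To read \eqref{eq:cost} as a hypothesis test, one also wants $B_{d,m}\ge0$. This holds because $dI_A\otimes\rho_B$ is the sum of $W\rho W^\dagger$ over the $d^2$ Weyl unitaries $W$ on $A$, one of which is the identity. The proof of the theorem does not use it.

\subsection{Petz recovery and its fidelity}
Let $\tau_{LB}=\sum_{i,k}\ket i\bra k_L\otimes\tau^{ik}_B$ be a state with $\dim L=m$. Define a linear map from $\widehat L$ to $B$ by $\cC(\ket i\bra k)\coloneqq\tau_B^{ik}$. Its Choi operator is $\tau_{LB}\ge0$, so $\cC$ and its adjoint $\cC^\dagger$ are completely positive~\cite{Choi}. Fix a state $\xi_{\widehat L}$ and set
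\begin{equation}\label{eq:decoder}
 \cD_\tau(Y)\coloneqq\cC^\dagger\bigl(\tau_B^{-1/2}Y\tau_B^{-1/2}\bigr)+\Tr[(I-\Pi_{\tau_B})Y]\,\xi.
\end{equation}
This is the decoder of~\cite[Definition~2.4]{CanWilde}. To recognize it as a Petz map, put $\sigma\coloneqq\cC^\dagger(I)=\tau_L^\top$ and $\cM(Z)\coloneqq\cC(\sigma^{-1/2}Z\sigma^{-1/2})$. The Kraus operators of $\cC$ vanish on $\ker\sigma$. Hence $\cM$ is a channel on the support of $\sigma$ with $\cM(\sigma)=\tau_B$, and the first term of \eqref{eq:decoder} equals $\sigma^{1/2}\cM^\dagger(\tau_B^{-1/2}Y\tau_B^{-1/2})\sigma^{1/2}$.

\begin{lemma}[Fidelity of the Petz decoder; cf.~\cite{BCW}]\label{lem:fidelity}
For every state $\tau_{LB}$ with $\dim L=m$, the map $\cD_\tau$ is a channel, and
\begin{equation}\label{eq:fidelity}
 \Frec(\tau)\coloneqq\Tr[\Phi^m(\id_L\otimes\cD_\tau)(\tau_{LB})]
 =\frac1m\Tr\bigl[(\tau_{LB}\,\tau_B^{-1/2})^2\bigr].
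\end{equation}
\end{lemma}
\begin{proof}
Each term of \eqref{eq:decoder} is completely positive. Since $\cC(I)=\tau_B$, the first has trace $\Tr[\Pi_{\tau_B}Y]$, so their sum preserves the trace. The second term vanishes on every block $\tau_B^{ik}$, by \eqref{eq:support} with $N=I_L\otimes(I-\Pi_{\tau_B})$. Therefore
\[
 \Frec(\tau)=\frac1m\sum_{i,k}\bra i\cD_\tau(\tau_B^{ik})\ket k
 =\frac1m\sum_{i,k}\Tr\bigl[\tau_B^{ki}\,\tau_B^{-1/2}\,\tau_B^{ik}\,\tau_B^{-1/2}\bigr],
\]
which is \eqref{eq:fidelity} written in blocks.
\end{proof}

\section{One-shot coding theorem and proof}\label{sec:theorem}
With the decoder in hand, we can state the result in full.

\begin{theorem}[Can and Wilde~{\cite[Theorem~3.1]{CanWilde}}]\label{thm:main}
Let $\rho_{AB}$ be a finite-dimensional state with $d=\dim A\ge2$, let $m\in\{2,\ldots,d\}$, and let $e_{d,m}$ be given by \eqref{eq:alternative}--\eqref{eq:cost}. Some one-way entanglement distillation protocol with target $\Phi^m$, at most $d$ outcomes, and decoders $\cD_j=\cD_{\tau^j}$ satisfies
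\begin{equation}\label{eq:main}
 \err_{\to}\le e_{d,m}\left(1-\frac{e_{d,m}}{dm}\right).
\end{equation}
Suppose in addition that $\rho_{AB}=(\id_A\otimes\cN)(\phi_{AA'})$, where $\cN$ is a channel and $\phi_{AA'}$ is a pure state. Then the same bound holds for $\err_{\mathrm{eg}}$ for some entanglement generation code over $\cN$. That code consists of a fixed pure state and its Petz decoder, and involves neither classical communication nor postselection.
\end{theorem}
For $m=1$ the output space is one dimensional, so every protocol has error zero.

\subsection{Proof strategy and the encoding instrument}\label{subsec:instrument}
We first express the mean fidelity through one random projector. Lemma~\ref{lem:two-code} then compares two such projectors, and Lemma~\ref{lem:haar} supplies the averages needed in the comparison.

For a rank-$m$ projector $Q$ on $A$, define
\begin{equation}\label{eq:code-operators}
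 \eta_Q\coloneqq\Tr_A[Q\rho Q],\qquad
 S_Q\coloneqq d\,Q\otimes\eta_Q,\qquad
 R_Q\coloneqq\rho^{1/2}S_Q^{-1/2}\rho^{1/2}.
\end{equation}
The projector $N\coloneqq Q\otimes I_B-\Pi_{S_Q}=Q\otimes(I-\Pi_{\eta_Q})$ has $\Tr[N\rho]=\Tr[(I-\Pi_{\eta_Q})\eta_Q]=0$. By \eqref{eq:support},
\begin{equation}\label{eq:code-support}
 \Pi_{S_Q}\le Q\otimes I_B,\qquad \Pi_{S_Q}\rho=Q\rho,\qquad\rho\,\Pi_{S_Q}=\rho Q.
\end{equation}

Alice uses the cyclic instrument of~\cite{CanWilde}. For a unitary $G$ on $A$ and $0\le j<d$, let
\begin{equation}\label{eq:windows}
 V_j\coloneqq\sum_{a=0}^{m-1}G\ket{(j+a)\bmod d}_A\bra a_L,\qquad
 Q_j\coloneqq V_jV_j^\dagger,\qquad K_j\coloneqq V_j^\dagger/\sqrt m.
\end{equation}
Each residue modulo $d$ equals $j+a$ for exactly $m$ pairs $(j,a)$. Thus $\sum_jQ_j=mI_A$, and the Kraus operators $K_j$ form an instrument with $d$ outcomes. Outcome $j$ has probability $p_j=\Tr[Q_j\rho]/m$. If $p_j>0$, it leaves the state $\tau^j=V_j^\dagger\rho V_j/(mp_j)$, with marginal $\tau_B^j=\eta_{Q_j}/(mp_j)$. Lemma~\ref{lem:fidelity} and cyclicity of the trace give
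\begin{equation}\label{eq:outcome-fidelity}
 p_j\Frec(\tau^j)
 =\frac1{m^2}\Tr\Bigl[\bigl(\rho\,(Q_j\otimes\eta_{Q_j}^{-1/2})\bigr)^2\Bigr]
 =\frac d{m^2}\Tr R_{Q_j}^2.
\end{equation}
If $p_j=0$, then $\eta_{Q_j}=0$ and so $R_{Q_j}=0$.

Let $F_G\coloneqq\sum_{j:p_j>0}p_j\Frec(\tau^j)$ be the fidelity of this protocol, and let $G$ be Haar distributed. Each of the $d$ projectors $Q_j$ is then distributed as a \emph{uniform} rank-$m$ projector $Q$, meaning one whose law is invariant under unitary conjugation. Summing \eqref{eq:outcome-fidelity} over $j$ and averaging gives
\begin{equation}\label{eq:mean-fidelity}
 \Fbar\coloneqq\ee F_G=\frac{d^2}{m^2}\,\ee\Tr R_Q^2.
\end{equation}
The expectations exist because $Q\mapsto\Tr R_Q^2$ is a Borel function, bounded by \eqref{eq:outcome-fidelity}.

\subsection{The two-code bound from a scalar inequality}
The next lemma is the main estimate of the proof. We will apply it with $S=S_Q$ and $S'=S_{Q'}$.

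\begin{lemma}[Two-code inequality]\label{lem:two-code}
Let $\rho,S,S'\ge0$ and $X=X^\dagger$ act on the same finite-dimensional space. Set $R\coloneqq\rho^{1/2}S^{-1/2}\rho^{1/2}$ and $R'\coloneqq\rho^{1/2}(S')^{-1/2}\rho^{1/2}$. Then
\begin{equation}\label{eq:two-code}
 4\re\Tr[X\,\Pi_S\,\rho\,\Pi_{S'}]
 \le\Tr R^2+\Tr(R')^2+\Tr[XSX\,\Pi_{S'}]+\Tr[XS'X\,\Pi_S].
\end{equation}
\end{lemma}
\begin{proof}
Take spectral decompositions $S=\sum_is_i\proj{u_i}$ and $S'=\sum_ks'_k\proj{v_k}$, listing only positive eigenvalues. Put $\rho_{ik}\coloneqq\bra{u_i}\rho\ket{v_k}$ and $X_{ik}\coloneqq\bra{u_i}X\ket{v_k}$. Two uses of the arithmetic--geometric mean inequality give
\begin{equation}\label{eq:scalar}
 4\re\bigl(\overline{X_{ik}}\,\rho_{ik}\bigr)
 \le\frac{2|\rho_{ik}|^2}{\sqrt{s_is'_k}}+2\sqrt{s_is'_k}\,|X_{ik}|^2
 \le\frac{2|\rho_{ik}|^2}{\sqrt{s_is'_k}}+(s_i+s'_k)\,|X_{ik}|^2.
\end{equation}
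Summed over $i$ and $k$, this reads
\[
 4\re\Tr[X\,\Pi_S\,\rho\,\Pi_{S'}]
 \le2\Tr[\rho S^{-1/2}\rho(S')^{-1/2}]+\Tr[XSX\,\Pi_{S'}]+\Tr[XS'X\,\Pi_S].
\]
The first term on the right is $2\Tr[RR']$. It is at most $\Tr R^2+\Tr(R')^2$ because $\Tr[(R-R')^2]\ge0$.
\end{proof}

\subsection{The Haar averages}
Apart from the fidelity terms, only $Q$ and $S_Q$ have to be averaged. The result is equivalent to the usual two-copy twirl (see~\cite[Chapter~7]{Watrous} and~\cite[Lemma~3.5]{CanWilde}). Here is a direct derivation.

\begin{lemma}[Moments of a uniform projector]\label{lem:haar}
Let $\rho$, $d$, and $m$ be as in Theorem~\ref{thm:main}, and let $Q$ be a uniform rank-$m$ projector on $A$. Then
\begin{equation}\label{eq:haar}
 \ee Q=\frac md\,I_A,\qquad \ee S_Q=\frac md\,(\rho+B_{d,m}).
\end{equation}
\end{lemma}
\begin{proof}
The operator $\ee Q$ commutes with all unitaries and has trace $m$, which proves the first identity. For the second, define $\Lambda(Y)\coloneqq(d^2/m)\,\ee\bigl[\Tr[QY]\,Q\bigr]$ for operators $Y$ on $A$, so that $\ee S_Q=(m/d)(\Lambda\otimes\id_B)(\rho)$.

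Uniformity gives $\Lambda(UYU^\dagger)=U\Lambda(Y)U^\dagger$ for every unitary $U$. If $\psi$ is a rank-one projector, then $\Lambda(\psi)$ commutes with every unitary that commutes with $\psi$. It is therefore a scalar on the range of $\psi$ and a scalar on its kernel, so $\Lambda(\psi)=a\psi+cdI$ for some numbers $a,c$. Conjugating by unitaries shows that the same numbers work for all $\psi$. Rank-one projectors span the operators on $A$, and hence
\[
 \Lambda(Y)=aY+cd\Tr[Y]\,I .
\]
Evaluating both expressions for $\Lambda$ at $Y=I$ gives $a+cd^2=dm$. Evaluating $\sum_{i,k}\bra i\Lambda(\ket i\bra k)\ket k$ in both ways gives $(a+c)d^2=(d^2/m)\,\ee\Tr Q^2=d^2$. Thus $a=1-c$ and $c=(dm-1)/(d^2-1)$, so $(\Lambda\otimes\id_B)(\rho)=\rho+B_{d,m}$.
\end{proof}

\subsection{Completing the theorem and selecting the protocols}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Averaging over two codes.} Fix a Hermitian operator $X$ on $AB$, and let $Q$ and $Q'$ be independent uniform rank-$m$ projectors. Apply Lemma~\ref{lem:two-code} to $S_Q$ and $S_{Q'}$. Since $XS_QX$ and $XS_{Q'}X$ are positive semidefinite, \eqref{eq:code-support} lets us replace the support projectors by $Q$ and $Q'$:
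\begin{equation}\label{eq:pair}
 4\re\Tr[XQ\rho Q']\le\Tr R_Q^2+\Tr R_{Q'}^2+\Tr[XS_QXQ']+\Tr[XS_{Q'}XQ].
\end{equation}
By independence, \eqref{eq:mean-fidelity}, and \eqref{eq:haar},
\begin{align*}
 \ee\Tr[XQ\rho Q']&=\frac{m^2}{d^2}\Tr[X\rho],\\
 \ee\Tr R_Q^2=\ee\Tr R_{Q'}^2&=\frac{m^2}{d^2}\,\Fbar,\\
 \ee\Tr[XS_QXQ']=\ee\Tr[XS_{Q'}XQ]&=\frac{m^2}{d^2}\Tr[X^2(\rho+B_{d,m})].
\end{align*}
The average of \eqref{eq:pair} is therefore $2\Tr[X\rho]\le\Fbar+\Tr[X^2(\rho+B_{d,m})]$. Because $\Tr\rho=1$, this is the same as
\begin{equation}\label{eq:quadratic}
 1-\Fbar\le\Tr[(I-X)^2\rho]+\Tr[X^2B_{d,m}].
\end{equation}

\emph{Choosing $X$.} Let $T$ be a projector attaining $e\coloneqq e_{d,m}$. By Section~\ref{subsec:testing},
\[
 \Tr[(I-T)\rho]+\Tr[TB_{d,m}]=e,\qquad
 \Tr[T\rho]+\Tr[(I-T)B_{d,m}]=dm-e.
\]
Take $X\coloneqq(1-t)T+t(I-T)$ with $t\coloneqq e/(dm)$. Then $X^2=(1-t)^2T+t^2(I-T)$ and $(I-X)^2=t^2T+(1-t)^2(I-T)$, so \eqref{eq:quadratic} becomes
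\begin{equation}\label{eq:mean-bound}
 1-\Fbar\le(1-t)^2e+t^2(dm-e)=e\left(1-\frac e{dm}\right).
\end{equation}

\emph{Selecting the protocols.} Some unitary $G$ has $F_G\ge\Fbar$. Its instrument \eqref{eq:windows}, with the decoders $\cD_{\tau^j}$, has $d$ outcomes and error $1-F_G$. This proves \eqref{eq:main}.

In the channel setting, keep this $G$ and choose $j$ with $p_j>0$ and $\Frec(\tau^j)\ge F_G$. The vector $\ket\zeta_{LA'}\coloneqq p_j^{-1/2}(K_j\otimes I_{A'})\ket\phi_{AA'}$ has unit norm because $\phi_A=\rho_A$. Since $K_j$ and $\cN$ act on different systems, $(\id_L\otimes\cN)(\zeta)=\tau^j$. Alice prepares $\zeta$ outright and Bob applies $\cD_{\tau^j}$. The error is $\err_{\mathrm{eg}}=1-\Frec(\tau^j)\le1-\Fbar$, and \eqref{eq:mean-bound} finishes the proof.
\end{proof}

The second code belongs only to the analysis, and \eqref{eq:pair} shows why it is needed. With $Q'=Q$, the left side would average to an expression involving $I_A\otimes\rho_B$ as well as $\rho$, and the last two terms would require a third moment of $Q$.

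\section{Examples and quantitative scope}\label{sec:scope}
The proof is now complete. We test its constants on one example and then place \eqref{eq:quadratic} among the earlier estimates.

\subsection{An erasure channel}
Send one share of $\Phi^d$ through a channel that replaces its input by an orthogonal flag $\ket\bot$ with probability $p$. With $E\coloneqq I_A\otimes\proj\bot$, the output is $\rho=(1-p)\Phi^d+(p/d)E$. The operator $B_{d,m}$ annihilates $\Phi^d$ and equals $(dm-1)\rho$ on the range of $E$. Hence $e_{d,m}=p$. The choice $X=\Phi^d+E/(dm)$ in \eqref{eq:quadratic} gives
\begin{equation}\label{eq:erasure}
 1-\Fbar\le p\left(1-\frac1{dm}\right)\le p\left(1-\frac p{dm}\right),
\end{equation}
where the last expression is the bound of Theorem~\ref{thm:main}. Each conditional state is, up to an isometry on $B$, the same erasure state in dimension $m$. Lemma~\ref{lem:fidelity} thus gives the exact error $p(1-1/m^2)$. For this channel, \eqref{eq:quadratic} is attained with equality when $p=0$ and when $m=d$.

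\subsection{Relation to the earlier intermediate bounds}
The fixed-code error bound of~\cite[Lemma~3.2]{CanWilde} also follows from \eqref{eq:pair}. Fix $G$, and draw $Q$ and $Q'$ independently and uniformly from the list $Q_0,\ldots,Q_{d-1}$. Their mean is still $(m/d)I_A$. The same computation gives \eqref{eq:quadratic} with $F_G$ in place of $\Fbar$ and $m^{-1}\sum_jS_{Q_j}-\rho$ in place of $B_{d,m}$. This operator again has trace $dm-1$, so the step \eqref{eq:mean-bound} applies to its testing cost.

Cheng's collision bound~\cite[Theorem~3.1, with $\alpha=1$ and the symmetric quotient]{Cheng2026} states that $\Fbar\ge\Tr[(\rho\,\Gamma^{-1/2})^2]$, where $\Gamma\coloneqq\rho+B_{d,m}$. Since $\Gamma\ge\rho$, Lemma~\ref{lem:two-code} with $S=S'=\Gamma$ gives
\begin{equation}\label{eq:diagonal}
 \Tr[(\rho\,\Gamma^{-1/2})^2]\ge2\Tr[X\rho]-\Tr[X^2\Gamma].
\end{equation}
His bound therefore implies \eqref{eq:quadratic}, and we claim no numerical improvement on it. Our proof bypasses the collision bound and does not recover it, nor the Gallager bound that Cheng obtains from $\alpha<1$.

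With the operator $X$ used in \eqref{eq:mean-bound}, inequality \eqref{eq:diagonal} is the refined form of Cheng's trace inequality for the pair $(\rho,B_{d,m})$. Thus the lemma gives that ingredient of the earlier proofs when its two weights are equal, and gives the coding theorem when they come from independent codes.

\section{Conclusion}\label{sec:conclusion}

\subsection{Summary}
We have proved the finite-dimensional coding theorem of Can and Wilde from the Petz fidelity formula, an entrywise inequality for two codes, and two moments of a random projector. One calculation covers all dimensions $2\le m\le d$ and states of every rank. The protocols and the bound are unchanged, so the hypothesis-testing and second-order consequences derived in~\cite{CanWilde} follow as they do there.

\subsection{Future directions}
Inequality \eqref{eq:pair} holds for every pair of projectors, even if $X$ depends on the pair. We used only independent pairs and a constant $X$. It would be interesting to know whether correlated pairs, or a code-dependent $X$, can close the gap between $1/(dm)$ and $1/m^2$ in the erasure example. Another question is whether a second independent code also shortens the analysis of protocols with several senders.

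\section*{AI assistance}
This manuscript, including its proofs, was produced by an AI system. It has not been peer reviewed or formally verified.

\begin{thebibliography}{99}\small

\bibitem{Devetak}
I.~Devetak. The private classical capacity and quantum capacity of a quantum channel. \emph{IEEE Transactions on Information Theory}, 51:44--55, 2005.

\bibitem{DevetakWinter}
I.~Devetak and A.~Winter. Distillation of secret key and entanglement from quantum states. \emph{Proceedings of the Royal Society A}, 461:207--235, 2005.

\bibitem{HHWY}
P.~Hayden, M.~Horodecki, A.~Winter, and J.~Yard. A decoupling approach to the quantum capacity. \emph{Open Systems \& Information Dynamics}, 15:7--19, 2008. arXiv:quant-ph/0702005.

\bibitem{Petz}
D.~Petz. Sufficiency of channels over von Neumann algebras. \emph{Quarterly Journal of Mathematics}, 39:97--108, 1988.

\bibitem{BarnumKnill}
H.~Barnum and E.~Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. \emph{Journal of Mathematical Physics}, 43:2097--2106, 2002.

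\bibitem{BDL}
S.~Beigi, N.~Datta, and F.~Leditzky. Decoding quantum information via the Petz recovery map. \emph{Journal of Mathematical Physics}, 57:082203, 2016. arXiv:1504.04449.

\bibitem{CanWilde}
M.~Can and M.~M. Wilde. One-shot entanglement generation and distillation via Petz recovery and binary hypothesis testing. arXiv:2610.31501, 2026.

\bibitem{Cheng2023}
H.-C. Cheng. Simple and tighter derivation of achievability for classical communication over quantum channels. \emph{PRX Quantum}, 4:040330, 2023. arXiv:2208.02132.

\bibitem{Cheng2026}
H.-C. Cheng. Quantum communication: a discrimination approach. arXiv:2610.40358, 2026.

\bibitem{BCW}
M.~Berta, P.~J. Coles, and S.~Wehner. Entanglement-assisted guessing of complementary measurement outcomes. \emph{Physical Review A}, 90:062127, 2014. arXiv:1302.5902.

\bibitem{BFT}
M.~Berta, O.~Fawzi, and M.~Tomamichel. On variational expressions for quantum relative entropies. \emph{Letters in Mathematical Physics}, 107:2239--2265, 2017. arXiv:1512.02615.

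\bibitem{WildeTilted}
M.~M. Wilde. Quantum simultaneous decoding via pretty-good measurements of tilted states. arXiv:2610.15955, 2026.

\bibitem{RegulaCheng}
B.~Regula and H.-C. Cheng. Sharp one-shot bounds and optimal exponents of universal randomness extraction. arXiv:2611.33270, 2026.

\bibitem{Renes}
J.~M. Renes. Better bounds on optimal measurement and entanglement recovery, with applications to uncertainty and monogamy relations. \emph{Physical Review A}, 96:042328, 2017. arXiv:1707.01114.

\bibitem{Choi}
M.-D. Choi. Completely positive linear maps on complex matrices. \emph{Linear Algebra and its Applications}, 10:285--290, 1975.

\bibitem{Watrous}
J.~Watrous. \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.

\end{thebibliography}
\end{document}
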